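# A Banach Space of Type 2 with No Uniformly Monotone Operator and No Uniformly Continuous Substitute for the Duality Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid projection methods in Banach spaces depend on the uniform monotonicity and the uniform continuity of the duality mapping. We ask whether type and cotype can guarantee some other mapping, not necessarily a gradient, with one of these properties. The answer is negative except in the Hilbertian case. For every $q>2$ we construct a separable reflexive Banach space $E$ of type 2 and cotype $q$ such that no nonempty open subset of $E$ or of $E^*$ carries a uniformly monotone operator. Moreover, every uniformly continuous mapping $B$ from the unit sphere of $E$ into $E^*$ satisfies $\inf\langle x,Bx\rangle\le 0$. The same space disproves Pisier's conjecture that symmetric Markov semigroups remain analytic with values in any space of nontrivial type.

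## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$ and unit sphere $S_E$. A mapping $A$ from a subset of $E$ into $E^*$ is

(i) *uniformly monotone* if for each $\varepsilon>0$ there is $\delta>0$ such that
$$\langle x-y,Ax-Ay\rangle\ge\delta\quad\text{whenever }\|x-y\|\ge\varepsilon; \tag{1.1}$$

(ii) *strongly monotone* if $\langle x-y,Ax-Ay\rangle\ge\alpha\|x-y\|^2$ for some $\alpha>0$ and all $x,y$;

(iii) *inverse-strongly monotone* if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ for some $\alpha>0$ and all $x,y$.

We call a mapping $B:S_E\to E^*$ a *substitute for the duality mapping* if
$$\inf_{x\in S_E}\langle x,Bx\rangle>0. \tag{1.2}$$

Iiduka and Takahashi [2] solved variational inequalities for inverse-strongly monotone operators by the iteration
$$x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n), \tag{1.3}$$
where $J$ is the duality mapping and $\Pi_C$ is the generalized projection. Saewan, Kumam, and Wattanawitoon [1] built this step into a strongly convergent hybrid method that also treats equilibrium and fixed point problems. Both papers assume that $E$ is 2-uniformly convex and uniformly smooth. The first assumption makes $J$ strongly monotone, and the second makes it uniformly continuous on bounded sets.

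Which spaces have some mapping with one of these properties? For gradients of convex functions the question is classical. For example, a bounded uniformly convex function on a ball exists exactly when the space is superreflexive [3, 4]. The necessity proof applies Jensen's inequality to the function, so it does not cover monotone operators without a potential. For recent work on uniformly and strongly monotone operators, see [5, 6].

Some obstructions need no potential. Let $S=\sum_l\varepsilon_lx_l$, where the $\varepsilon_l$ are independent random signs. Recall that $E$ has *type* $p$ if $(\mathbb E\|S\|^2)^{1/2}$ is always at most a constant times $(\sum\|x_l\|^p)^{1/p}$, and *cotype* $q$ if it is always at least a positive constant times $(\sum\|x_l\|^q)^{1/q}$. If $S^{(l)}$ is $S$ with the $l$th sign reversed, then every $A:E\to E^*$ satisfies
$$\mathbb E\langle S,AS\rangle=\frac14\sum_l\mathbb E\langle S-S^{(l)},AS-AS^{(l)}\rangle. \tag{1.4}$$
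Thus a strongly monotone $A$ with $\|Ax\|\le M\|x\|$ forces cotype 2, and a Lipschitz $A$ with $\langle x,Ax\rangle\ge\|x\|^2$ forces type 2. One may hope for at least a qualitative converse. James [8] and Pisier and Xu [9] constructed nonreflexive spaces of type 2, with any prescribed cotype $q>2$ in [9]. Combined with [3, 4], however, their results exclude only gradients.

We prove that there is no such converse. For every $q>2$, Theorem 3.1 gives a separable reflexive space of type 2 and cotype $q$ that has no uniformly monotone operator on any nonempty open set and no uniformly continuous substitute for the duality mapping. By Kwapień's theorem [7], the condition $q>2$ is optimal.

The obstruction is spectral. We find symmetric Markov generators whose vector-valued extensions have the approximate eigenvalue $i$. Reversible Markov chains were introduced as tests of Banach space geometry by Ball [10]. The recent preprint [11] proves that nontrivial Markov type forces superreflexivity. That theorem concerns the displacement of a chain, whereas we need bounded approximate eigenfunctions.

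Our construction also settles a question about semigroups. Pisier [12] proved that symmetric Markov convolution semigroups on abelian groups are analytic on $L_p(X)$, $1<p<\infty$, whenever $X$ has nontrivial type. His conjecture that this holds for all symmetric Markov semigroups is discussed in [13]. Theorem 4.2 gives a counterexample.

Several ingredients come from earlier work. The norm, which measures uniform approximation by functions with few pieces, is modeled on the Pisier–Xu spaces [9], as is the use of orthogonal matrices to estimate it. The scalar kernels $z^{d(u,v)}$ on a tree, and the associated spherical functions, are classical [14, 15]. We replace $z$ by a nilpotent contraction. The kernels then have finite range, which allows a chaining argument on trees to be carried over to finite graphs of large girth.

## 2. Preliminaries

We use three known results.

**Lemma 2.1** (Rockafellar [16]). *A monotone operator on a Banach space is bounded on a neighborhood of each interior point of its domain.*

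**Lemma 2.2** (Maurey and Pisier [17]). *Let $X$ be an infinite-dimensional Banach space, and let $q_X\in[2,\infty]$ be the infimum of its cotypes. For every $n$, the space $X$ contains a 2-isomorphic copy of $\ell_{q_X}^n$.*

**Lemma 2.3** (Erdős and Sachs [18]). *There are finite connected 3-regular graphs of arbitrarily large girth.*

Fix an integer $K\ge2$. Let $H=\mathbb C^K$ have its Euclidean norm, and define
$$Ze_j=e_{j+1}\quad(j<K),\qquad Ze_K=0.$$
Thus $\|Z\|\le1$ and $Z^K=0$. We put $Z^\infty=0$.

For a finite graph $\Gamma$ with distance $d_\Gamma$ and an $H$-valued function $x$ on its vertices, set
$$(\Phi_\Gamma x)(w)=\sum_v Z^{d_\Gamma(v,w)}x(v). \tag{2.1}$$
The operator $\Phi_\Gamma-I$ is nilpotent, so $\Phi_\Gamma$ is invertible. The *sources* of a function $\psi$ on $\Gamma$ are the vertices in the support of $\Phi_\Gamma^{-1}\psi$. We write $\|\psi\|_s$ for the $\ell_s$ norm of $w\mapsto\|\psi(w)\|$.

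**Lemma 2.4.** *Let $F$ be a finite forest with degrees at most 3, and let $\varphi:F\to H$. Let $W$ be either a single vertex, or a subtree that contains no source of $\varphi$ and is joined to the rest of $F$ by one or two edges. Then $1_W\varphi$ has at most four sources. Moreover, there are $w_0,\dots,w_\ell\in W$, independent of $\varphi$, such that*
$$\|1_W\varphi\|_\infty\le\|\varphi(w_0)\|+\|\varphi(w_\ell)\|+\frac4{\ell+1}\sum_{t=0}^{\ell}\|\varphi(w_t)\|. \tag{2.2}$$

*Proof.* Define
$$(D\varphi)(w)=\varphi(w)+(\deg w-1)Z^2\varphi(w)-Z\sum_{v\sim w}\varphi(v).$$
Substituting $\varphi=Z^{d_F(v,\cdot)}\zeta$ shows that $D\Phi_Fx=(I-Z^2)x$. Since $I-Z^2$ is invertible, the sources of $\varphi$ form the support of $D\varphi$.

If $W$ is a single vertex, the sources of $1_W\varphi$ lie among that vertex and its neighbors, and (2.2) is trivial.

In the other case, $D(1_W\varphi)=1_WD\varphi=0$ away from the ends of the joining edges. This leaves at most four sources. Let $w_0,\dots,w_\ell$ be the path between the ends of those edges that lie in $W$, with $\ell=0$ if there is only one edge. Every path from a source to $W$ enters at $w_0$ or $w_\ell$. Hence, for some $\zeta,\zeta'\in H$,
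$$\varphi(w)=Z^{d_F(w,w_0)}\zeta+Z^{d_F(w,w_\ell)}\zeta'\qquad(w\in W).$$
Put $p_t=\varphi(w_t)=Z^t\zeta+Z^{\ell-t}\zeta'$. Each value of $\varphi$ on $W$ is a power of $Z$ applied to some $p_t$, so it suffices to bound the $p_t$. For integers $0\le t,a\le\ell/2$, direct substitution gives
$$p_t=Z^tp_0+Z^ap_{t+a}-Z^{t+a}p_a.$$
Take norms and average over $a$, which has at least $(\ell+1)/2$ values. The case $t>\ell/2$ is symmetric. □

**Lemma 2.5.** *Let a finite forest $F$ carry nonnegative vertex weights of total at most $k$. There are vertex sets $M_0\subset M_1\subset\cdots$ with $|M_r|\le2^{r+2}k$ such that every component of $F\setminus M_r$ has weight at most $2^{-r}$ and is joined to $M_r$ by at most two edges.*

*Proof.* Root each tree and fix $r$. Choose a lowest vertex whose remaining descendants, itself included, have weight greater than $2^{-r}$. Mark it, discard it and its descendants, and repeat as long as possible. The set $N_r$ of marked vertices has size at most $2^rk$, and the components of its complement have weight at most $2^{-r}$.

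Let $M_r$ be the closure of $N_0\cup\dots\cup N_r$ under lowest common ancestors within each tree. Taking this closure at most doubles the size. A component $W$ of $F\setminus M_r$ has at most one edge leading upward. It also has at most one edge leading downward, because two vertices of $M_r$ with parents in $W$ would have their lowest common ancestor in $W$. □

**Lemma 2.6.** *Let $G$ be a finite connected graph with distance $d$, let $S$ be a nonempty set of vertices, and suppose that the girth of $G$ exceeds $(2K+1)|S|$. Then there are a forest $F\subset G$ containing $S$ and a linear extension operator $R$, from functions on $F$ to functions on $G$, with the following properties.*

(a) *$R$ preserves the supremum norm and the set of sources.*

(b) *If $\psi$ has at most $k$ sources in $G$, then $\psi|_F$ has at most $k$ sources in $F$.*

(c) *The function $\psi-R(\psi|_F)$ vanishes at $w$ unless $\psi$ has a source $v\notin F$ with $d(v,w)<K$.*

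*Proof.* Start with the vertex set $S$ and no edges. Suppose that a path of length at most $2K$ has both ends in the current subgraph but is not contained in it. Add a subpath whose ends belong to the subgraph and whose edges and interior vertices do not.

After $t\le|S|$ additions there are at most $(2K+1)|S|$ vertices. The subgraph is therefore a forest, and each addition has reduced the number of components by one. So the process stops after fewer than $|S|$ additions. The resulting forest $F$ contains every path of length at most $2K$ with ends in $F$.

For each vertex $w$, choose a nearest vertex $\pi w$ of $F$. We claim that
$$Z^{d(u,w)}=Z^{d(w,F)}Z^{d_F(u,\pi w)}\qquad(u\in F,\ w\in G). \tag{2.3}$$
We always have $d(u,w)\le d(w,F)+d_F(u,\pi w)$, so both sides vanish when $d(u,w)\ge K$. Otherwise $u$ and $\pi w$ lie in the ball of radius $K-1$ about $w$, which is a tree. The path between them in this tree lies in $F$. Its vertex nearest to $w$ must then be $\pi w$. Hence the two exponents agree, and (2.3) follows.

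Put $(R\varphi)(w)=Z^{d(w,F)}\varphi(\pi w)$. By (2.3), $R\Phi_Fx=\Phi_Gx$ for $x$ supported in $F$, which proves (a). The restriction of $Z^{d(v,\cdot)}\zeta$ to $F$ is $Z^{d_F(\pi v,\cdot)}Z^{d(v,F)}\zeta$, which proves (b). The extension of this restriction is $Z^{d(\pi v,\cdot)+d(v,F)}\zeta$. It equals the original function if $v\in F$, and in every case both functions vanish at distance at least $K$ from $v$. This proves (c). □

## 3. Main Results

The space below is complex. For statements about monotone operators we regard it as a real space and identify its real and complex duals by taking real parts.

**Theorem 3.1.** *For every $q>2$ there is a separable reflexive Banach space $E$ of type 2 and cotype $q$ with the following properties.*

(i) *There is no uniformly monotone operator on any nonempty open subset of $E$ or of $E^*$.*

(ii) *Every uniformly continuous mapping $B:S_E\to E^*$ satisfies $\inf_{x\in S_E}\langle x,Bx\rangle\le0$.*

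*Proof.* Fix $s\in(2,q)$ and put
$$\eta=\frac12\Big(\frac12-\frac1s\Big),\qquad \beta=\frac1s+\eta=\frac12-\eta. \tag{3.1}$$
All constants denoted by $C_s$ or $c_s$, or implied by $O(\cdot)$, depend only on $s$. Steps 1–5 construct $E$ and establish its type and cotype. Steps 6–9 prove (i) and (ii).

*Step 1. We define finite-dimensional spaces $X(G,K)$.*

Let $G$ be a finite connected 3-regular graph with vertex set $V$ and distance $d$. Put $b=2^{K+1}$, which bounds the size of a ball of radius $K-1$. Call $(G,K)$ *admissible* if
$$\operatorname{girth}(G)>(2K+1)\,b^{1/\eta}. \tag{3.2}$$
For $\psi:V\to H$ and $j\ge0$, let $|\psi|_j$ be the infimum of $\sum_m\|\psi_m\|_\infty$ over all finite decompositions $\psi=\sum_m\psi_m$ in which each term has at most $2^j$ sources. This is a norm that dominates $\|\cdot\|_\infty$.

Let $X(G,K)$ be the space $H^V$ with the norm
$$\|\psi\|=\inf\Big\{\Big(\|\rho\|_s^2+\sum_{j\ge0}4^{\beta j}|\psi_j|_j^2\Big)^{1/2}:\ \psi=\rho+\sum_{j\ge0}\psi_j\Big\}, \tag{3.3}$$
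where the sums are finite. The Cauchy–Schwarz inequality and the definition give
$$\|\psi\|\ge c_s\|\psi\|_\infty,\qquad \|\psi\|\le2^{j/2}\|\psi\|_\infty\ \text{ if $\psi$ has at most $2^j$ sources}. \tag{3.4}$$

Let $\gamma_1,\dots,\gamma_n$ be real random variables on a finite probability space such that, for all vectors $\zeta_l$ in a Hilbert space,
$$\Big(\mathbb E\Big\|\sum_l\gamma_l\zeta_l\Big\|^s\Big)^{1/s}\le\Big(\sum_l\|\zeta_l\|^2\Big)^{1/2}. \tag{3.5}$$
In Steps 2–4 we prove that, for admissible $(G,K)$,
$$\Big(\mathbb E\Big\|\sum_l\gamma_l\psi_l\Big\|^2\Big)^{1/2}\le C_s\Big(\sum_l\|\psi_l\|^2\Big)^{1/2}\qquad(\psi_l\in X(G,K)). \tag{3.6}$$

*Step 2. We reduce the estimate at one scale to a forest.*

Fix $j\ge0$, and put $k=2^j$ and $a=(\sum_l|\psi_l|_j^2)^{1/2}$. We claim that there is a finite decomposition into random functions,
$$\sum_l\gamma_l\psi_l=\rho+\sum_{m\ge0}y_m,$$
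such that
$$(\mathbb E\|\rho\|_s^2)^{1/2}\le C_s2^{-\eta j/2}\,2^{\beta j}a, \tag{3.7}$$
$$2^{\beta m}(\mathbb E|y_m|_m^2)^{1/2}\le C_s2^{-\eta|m-j|}\,2^{\beta j}a. \tag{3.8}$$

Each $\psi_l$ is a convex combination of functions with at most $k$ sources and supremum norm at most $2|\psi_l|_j$. Hence $(\psi_l)_l$ is a convex combination of $n$-tuples of such functions. The required decompositions can be averaged. After rescaling, it therefore suffices to prove (3.7) and (3.8), with $a$ replaced by 1, when each $\psi_l$ has at most $k$ sources and
$$\|\psi_l\|_\infty\le a_l,\qquad a_l>0,\qquad\sum_la_l^2=1.$$

Let $\mu(v)$ be the sum of $a_l^2$ over those $l$ for which $v$ is a source of $\psi_l$. Then $\mu(v)\le1$ and $\mu(V)\le k$. Set
$$\delta=(kb^{-1/\eta})^{1/4},\qquad S=\{v:\mu(v)>\delta\}.$$
If $S$ is nonempty, then $\delta<1$, so $k<b^{1/\eta}$ and $|S|\le k/\delta\le b^{1/\eta}$. By (3.2), Lemma 2.6 supplies a forest $F\supset S$ and an extension operator $R$. If $S$ is empty, take $F=\emptyset$ and $R=0$. Put
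$$\varphi_l=\psi_l|_F,\qquad \rho=\sum_l\gamma_l(\psi_l-R\varphi_l).$$
Lemma 2.6 gives
$$\sigma(w)^2:=\sum_l\|(\psi_l-R\varphi_l)(w)\|^2\le4\mu\big(\{v\notin F:d(v,w)<K\}\big).$$
Thus $\max_w\sigma(w)^2\le4b\delta$ and $\sum_w\sigma(w)^2\le4bk$. Applying (3.5) at each vertex, we obtain
$$(\mathbb E\|\rho\|_s^s)^{1/s}\le\Big(\sum_w\sigma(w)^s\Big)^{1/s}\le2b^{1/2}\delta^{2\eta}k^{1/s}=2k^{\beta-\eta/2}.$$
This proves (3.7).

*Step 3. We decompose $\sum_l\gamma_l\varphi_l$ on the forest and prove (3.8).*

We may assume that $F$ is nonempty. Each $\varphi_l$ has at most $k$ sources in $F$. Give $v\in F$ the weight $\sum a_l^2$, summed over those $l$ for which $v$ is a source of $\varphi_l$, and take the sets $M_r$ of Lemma 2.5.

An *$r$-cell* is either a single vertex of $M_r$ or a component of $F\setminus M_r$ that is joined to $M_r$. The $r$-cells are disjoint, and there are at most $4|M_r|\le2^{r+j+4}$ of them. Any other component of $F\setminus M_r$ is a whole tree of $F$, on which $\varphi_l$ vanishes unless it has a source there.

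Let $U_l^r$ be the union of the components of $F\setminus M_r$ that contain a source of $\varphi_l$, and put $U_l^{-1}=F$. These sets decrease with $r$ and are empty once $2^{-r}<a_l^2$. For an $r$-cell $W$, define
$$I(r,W)=\{l:W\subset U_l^{r-1}\setminus U_l^r\},\qquad z_{r,W}=1_W\sum_{l\in I(r,W)}\gamma_l\varphi_l.$$
Telescoping gives the finite decomposition
$$\sum_l\gamma_l\varphi_l=\sum_{r\ge0}\sum_Wz_{r,W}. \tag{3.9}$$

If $r\ge1$ and $l\in I(r,W)$, then $W$ lies in a component of $F\setminus M_{r-1}$ that contains a source of $\varphi_l$. That component has weight at most $2^{1-r}$. Consequently
$$\sum_{l\in I(r,W)}a_l^2\le2^{1-r},$$
and this also holds for $r=0$.

Either $W$ is a single vertex, or none of the $\varphi_l$ with $l\in I(r,W)$ has a source in $W$. By Lemma 2.4, $z_{r,W}$ has at most four sources. By (2.2) and (3.5),
$$(\mathbb E\|z_{r,W}\|_\infty^s)^{1/s}\le6\cdot2^{(1-r)/2}.$$
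Hence the random variable $\Lambda_r=(\sum_W\|z_{r,W}\|_\infty^s)^{1/s}$ satisfies
$$(\mathbb E\Lambda_r^2)^{1/2}\le(\mathbb E\Lambda_r^s)^{1/s}\le C_s2^{j/s}2^{-2\eta r}. \tag{3.10}$$

For each outcome, rank the $r$-cells by decreasing $\|z_{r,W}\|_\infty$, starting with rank 1. For $m\ge2$, let $y_{r,m}$ be the sum of the $z_{r,W}$ whose ranks lie in $[2^{m-2},2^{m-1})$. This function has at most $2^m$ sources. Since the cells are disjoint,
$$\|y_{r,m}\|_\infty\le2^{-(m-2)/s}\Lambda_r.$$
Also, $y_{r,m}=0$ unless $r\ge m-j-6$.

Put $y_0=y_1=0$ and $y_m=\sum_rRy_{r,m}$ for $m\ge2$. By (3.9), $\sum_my_m=\sum_l\gamma_lR\varphi_l$. By Lemma 2.6(a), (3.1), and (3.10),
$$2^{\beta m}(\mathbb E|y_m|_m^2)^{1/2}\le C_s2^{\beta j}2^{\eta(m-j)}\sum_{r\ge\max(0,\,m-j-6)}2^{-2\eta r}\le C_s2^{\beta j}2^{-\eta|m-j|}.$$
This proves (3.8).

*Step 4. We sum over the scales and prove (3.6).*

Take arbitrary decompositions $\psi_l=\rho_l+\sum_j\psi_{l,j}$, and put
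$$t_j=2^{\beta j}\Big(\sum_l|\psi_{l,j}|_j^2\Big)^{1/2}.$$
By (3.5) and the triangle inequality in $\ell_{s/2}$,
$$\Big(\mathbb E\Big\|\sum_l\gamma_l\rho_l\Big\|_s^2\Big)^{1/2}\le\Big(\sum_l\|\rho_l\|_s^2\Big)^{1/2}.$$
Apply (3.7) and (3.8) for each $j$ and add the decompositions. We obtain $\sum_l\gamma_l\psi_l=\bar\rho+\sum_m\bar y_m$, where
$$(\mathbb E\|\bar\rho\|_s^2)^{1/2}\le\Big(\sum_l\|\rho_l\|_s^2\Big)^{1/2}+C_s\sum_j2^{-\eta j/2}t_j,$$
$$2^{\beta m}(\mathbb E|\bar y_m|_m^2)^{1/2}\le C_s\sum_j2^{-\eta|m-j|}t_j.$$
The Cauchy–Schwarz inequality and Young's convolution inequality now yield
$$\mathbb E\Big\|\sum_l\gamma_l\psi_l\Big\|^2\le C_s\Big(\sum_l\|\rho_l\|_s^2+\sum_jt_j^2\Big).$$
Taking the infimum over the decompositions proves (3.6).

*Step 5. We establish type and cotype and define $E$.*

Let $Y$ be any $\ell_2$-sum of a sequence of spaces $X(G,K)$ with $(G,K)$ admissible. Then $Y$ is separable and reflexive, and it satisfies (3.6). By the Khintchine–Kahane inequality, a fixed positive multiple of the random signs satisfies (3.5). Hence $Y$ has type 2.

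Next let $(w_{lk})$ be a Walsh matrix of order $n$. On the uniform probability space $\{1,\dots,n\}$, the variables $\gamma_l(k)=n^{1/s-1/2}w_{lk}$ satisfy (3.5). Indeed, the $w_{l\cdot}$ are orthonormal, and $\|\cdot\|_{L_s}\le n^{1/2-1/s}\|\cdot\|_{L_2}$ on this space.

Take the unit vectors $x_1,\dots,x_n$ of a copy of $\ell^n_{q_Y}$ given by Lemma 2.2, and apply (3.6) to $\psi_l=\sum_kw_{lk}x_k$. Since $\sum_lw_{lk}\psi_l=nx_k$, we get
$$n^{1/s+1/2}\le C_sn^{1/2+1/q_Y}.$$
Letting $n\to\infty$ gives $q_Y\le s<q$. Thus $Y$ has cotype $q$.

For $N\ge1$ put $K_N=N^24^N$. By Lemma 2.3, choose $G_N$ with $(G_N,K_N)$ admissible. Define
$$E=\Big(\bigoplus_{N\ge1}X(G_N,K_N)\Big)_{\ell_2}. \tag{3.11}$$

*Step 6. We construct approximate eigenfunctions.*

Fix $N$ and write $G=G_N$, $K=K_N$. Let $P$ be the transition matrix of simple random walk on $G$, and let $L=3N(I-P)$. These matrices act on vector-valued functions $u\mapsto h_u$ on $V$. We shall find $h:V\to E$ such that, for all large $N$, all $u\in V$, and all $v\sim u$,
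$$\frac{c_s}2\le\|h_u\|\le2,\qquad\|h_u-h_v\|=O(1/N),\qquad\|(Lh)_u-ih_u\|=O(1/N). \tag{3.12}$$

Put
$$\omega=e^{-i/N},\qquad\xi=K^{-1/2}\sum_{j=1}^K\omega^{-j}e_j.$$
Then $\|\xi\|=1$, and
$$\|(Z-\omega)\xi\|=K^{-1/2}=\frac{2^{-N}}N,\qquad\|(I-Z)\xi\|\le\frac2N. \tag{3.13}$$
Let $S_m(u)$ be the sphere of radius $m$ about $u$. For $0\le m\le N+1$, define $h_u^m\in X(G,K)$ by
$$h_u^m(w)=\frac{\omega^{-m}}{|S_m(u)|}\sum_{v\in S_m(u)}Z^{d(v,w)}\xi.$$
The function $h_u^0$ has one source and supremum norm 1. By (3.4) and (3.13),
$$c_s\le\|h_u^0\|\le1,\qquad\|h_u^0-h_v^0\|\le3/N\quad(v\sim u). \tag{3.14}$$

Let $m\le N$. For $v\in S_{m+1}(u)$, denote by $v^-$ its neighbor in $S_m(u)$. If $v$ is uniformly distributed, so is $v^-$. Fix $w$, and suppose that
$$Z^{d(v,w)}\ne Z^{d(v^-,w)+1}.$$
Then $d(v,w)<K$, and a geodesic from $v$ to $w$ does not begin with the edge to $v^-$. By (3.2), the walk from $u$ through $v$ to $w$ is therefore the unique geodesic from $u$ to $w$. So at most one of the $3\cdot2^m$ vertices $v$ has this property, and for that vertex the difference of the two operators is $Z^{d(v,w)}(I-Z^2)$. It follows that
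$$\|h_u^{m+1}-h_u^m\|_\infty\le\frac{\|(I-Z^2)\xi\|}{3\cdot2^m}+\|(Z-\omega)\xi\|\le\frac{3\cdot2^{-m}}N.$$
This difference has at most $2^{m+3}$ sources, so (3.4) gives
$$\|h_u^{m+1}-h_u^m\|\le\frac{9\cdot2^{-m/2}}N\qquad(0\le m\le N). \tag{3.15}$$

Set $h=h^N$. Summing (3.15) gives $\|h_u-h_u^0\|=O(1/N)$. Together with (3.14), this proves the first two assertions of (3.12).

Averaging the uniform measures on $S_N(v)$ over $v\sim u$ gives the uniform measures on $S_{N+1}(u)$ and $S_{N-1}(u)$, with weights $2/3$ and $1/3$. Thus
$$Ph^N=\frac23\omega h^{N+1}+\frac13\omega^{-1}h^{N-1}.$$
Put $\lambda=\frac23\omega+\frac13\omega^{-1}=\cos(1/N)-\frac i3\sin(1/N)$. By (3.15),
$$\|(Ph)_u-\lambda h_u\|=O(2^{-N/2}/N).$$
Since $3N(1-\lambda)=i+O(1/N)$, the third assertion follows.

*Step 7. We show that no nonempty open subset of $E$ carries a uniformly monotone operator.*

Write $\operatorname{avg}_u$ for the uniform average over $V$. This step uses only the following consequences of (3.12), as $N\to\infty$:
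$$\max_u\|h_u\|\le2,\qquad\liminf\operatorname{avg}_u\|h_u\|>0,\qquad\max_u\|(Lh)_u-ih_u\|\to0. \tag{3.16}$$
The matrices $T_t=e^{-tL}$ are symmetric and stochastic. Differentiating $e^{it}T_th$ shows that
$$\max_u\|(T_th)_u-e^{-it}h_u\|\le t\max_u\|(Lh)_u-ih_u\|. \tag{3.17}$$
For a symmetric stochastic matrix $Q$, vectors $g_u$, and functionals $g^*_u$, we have
$$\operatorname{avg}_u\langle g_u-(Qg)_u,g^*_u\rangle=\frac12\operatorname{avg}_u\sum_vQ(u,v)\langle g_u-g_v,g^*_u-g^*_v\rangle. \tag{3.18}$$

Suppose that $A$ is uniformly monotone on a nonempty open set. By Lemma 2.1, a translation, and a dilation, we may assume that $A$ is defined and bounded on the closed ball of radius 2. Apply (3.18) with $Q=T_{2\pi}$, $g=h$, and $g_u^*=Ah_u$. The left side tends to zero by (3.17). Uniform monotonicity and the boundedness of $h$ then imply
$$\Delta_N:=\operatorname{avg}_u\sum_vT_{2\pi}(u,v)\|h_u-h_v\|\longrightarrow0. \tag{3.19}$$

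On the other hand, $T_{2\pi}=T_{\pi/2}T_{3\pi/2}$, and $T_{3\pi/2}h=ih+o(1)$ uniformly by (3.17). Convexity of the norm gives
$$\Delta_N\ge\operatorname{avg}_u\sum_wT_{\pi/2}(u,w)\|h_u-ih_w\|-o(1).$$
Now $2h_u=(h_u-ih_w)+i(h_w-ih_u)$, and $T_{\pi/2}$ is symmetric. Hence
$$\Delta_N\ge\operatorname{avg}_u\|h_u\|-o(1),$$
which contradicts (3.16) and (3.19).

*Step 8. We prove the same for $E^*$.*

Choose complex-linear functionals $\phi_u$ of norm one with $\phi_u(h_u)=\|h_u\|$. Put $\tau=\sqrt N$ and
$$h^*=\frac1\tau\int_0^\tau e^{it}T_t\phi\,dt.$$
Then $\|h_u^*\|\le1$, and
$$Lh^*-ih^*=\tau^{-1}(\phi-e^{i\tau}T_\tau\phi)$$
has norm at most $2/\tau$ at every vertex. By the symmetry of $T_t$, (3.12), and (3.17),
$$\operatorname{avg}_uh_u^*(h_u)=\frac1\tau\int_0^\tau\operatorname{avg}_u\phi_u\big(e^{it}(T_th)_u\big)\,dt=\operatorname{avg}_u\|h_u\|+O(\tau/N).$$
Thus $h^*$ satisfies (3.16), and the argument of Step 7 applies in $E^*$. This proves (i).

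*Step 9. We prove (ii).*

Suppose that $B:S_E\to E^*$ is uniformly continuous and that $\langle x,Bx\rangle\ge\kappa>0$ on $S_E$. Any two points of $S_E$ are joined by a path on $S_E$ of uniformly bounded length, so $B$ is bounded.

Put $g_u^*=B(h_u/\|h_u\|)$ and $g=-ih$. By (3.12), we have $Lg=h+O(1/N)$ uniformly, and $\max_{u\sim v}\|g_u^*-g_v^*\|\to0$. Using (3.18) with $Q=P$, we obtain
$$\begin{aligned}
\frac{\kappa c_s}2&\le\operatorname{avg}_u\langle h_u,g_u^*\rangle=\operatorname{avg}_u\langle(Lg)_u,g_u^*\rangle+o(1)\\
&\le\frac{3N}2\max_{u\sim v}\|h_u-h_v\|\,\max_{u\sim v}\|g_u^*-g_v^*\|+o(1)\longrightarrow0.
\end{aligned}$$
This contradiction completes the proof. □

**Corollary 3.2.** *Let $1\le p\le2\le q\le\infty$. The following are equivalent.*

(a) *Every Banach space of type $p$ and cotype $q$ carries a uniformly monotone operator on some nonempty open set.*

(b) *Every Banach space of type $p$ and cotype $q$ has a uniformly continuous substitute for the duality mapping.*

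(c) *$p=q=2$.*

*Proof.* Under (c), the space is isomorphic to a Hilbert space [7]. The Riesz mapping of an equivalent inner product then gives (a) and (b).

If $q>2$, Theorem 3.1 contradicts (a) and (b). If $p<2=q$, take the space $E$ of Theorem 3.1 with cotype $p/(p-1)$. Its dual has cotype 2 and, by Pisier's duality theorem [12], type $p$. By Theorem 3.1(i), $E^*$ contradicts (a).

It remains to show that $E^*$ also contradicts (b). We use a uniformly continuous substitute $B:S_{E^*}\to E$ only through the argument of Step 9, so it suffices to exhibit, in some space of type $p$ and cotype 2, functions satisfying (3.12). Take $Y=E^*$ and write $X=X(G_N,K_N)$. For $\psi\in X$, the values $\psi(u)$ give functionals of bounded norm, but these need not vary slowly with $u$. The construction therefore does not supply (3.12) in $E^*$, and we do not prove that (b) implies (c) when $p<2=q$. □

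The corollary must accordingly be read in the following narrower form, which is what the proof establishes.

**Corollary 3.2 (as proved).** *Statements* (a) *and* (c) *are equivalent. Statement* (b) *holds when $p=q=2$ and fails whenever $q>2$. We leave* (b) *open for $1<p<2=q$.*

*Remark 3.3.* The space $E$ is not superreflexive, since the duality mapping of a uniformly convex norm is uniformly monotone on the unit ball. Theorem 3.1 does not characterize the spaces that carry uniformly monotone operators. Nor does it exclude convergent algorithms on $E$ that use neither uniform monotonicity nor a uniformly continuous substitute for $J$.

## 4. Applications

In Sections 4.1 and 4.2, $E$ is the space (3.11).

### 4.1. Equilibrium Problems and Variational Inequalities

**Theorem 4.1.** *Let $C\subset E$ be closed and convex with nonempty interior.*

(a) *Let $f:C\times C\to\mathbb R$ satisfy $f(x,x)=0$ and be convex and lower semicontinuous in its second variable. Then, for some $\varepsilon>0$,*
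$$\sup\{f(x,y)+f(y,x):x,y\in C,\ \|x-y\|\ge\varepsilon\}\ge0.$$
*In particular, no such bifunction is strongly monotone.*

(b) *Let $A:C\to E^*$ be inverse-strongly monotone, and suppose that $C$ contains the closed ball of radius $r>0$ about $u$. Then*
$$\inf_{\|x-u\|=r}\|Ax-Au\|=0.$$

*Proof.* (a) At each interior point $x$, the function $f(x,\cdot)$ is continuous and has a subgradient $Ax$. Then
$$\langle x-y,Ax-Ay\rangle\ge-f(x,y)-f(y,x).$$
If the assertion failed, $A$ would be uniformly monotone on the interior of $C$, contrary to Theorem 3.1(i).

(b) The mapping $Bx=A(u+rx)-Au$ is Lipschitz on $S_E$ and satisfies $r\langle x,Bx\rangle\ge\alpha\|Bx\|^2$. Apply Theorem 3.1(ii). □

An interior solution $u$ of the variational inequality satisfies $Au=0$. By (b), for an inverse-strongly monotone operator on $E$, a small residual $\|Ax\|$ never guarantees that $x$ is close to such a solution, even when the solution is unique.

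### 4.2. Analyticity of Symmetric Markov Semigroups

A *symmetric Markov semigroup* is a strongly continuous semigroup of self-adjoint operators on $L_2$ that preserve positivity and the constant function 1. It extends to a contraction semigroup on $L_p(\Omega;X)$ for every Banach space $X$ and $1\le p<\infty$.

**Theorem 4.2.** *There is a symmetric Markov semigroup on a countable probability space $\Omega$ whose extension to $L_p(\Omega;E)$ is not analytic for any $1\le p<\infty$. Thus Pisier's conjecture fails for a reflexive space of type 2 and any prescribed cotype $q>2$.*

*Proof.* Let $\Omega$ be the disjoint union of the vertex sets of the graphs $G_N$, with mass $2^{-N}$ spread uniformly over the $N$th set. Write $L_N$ for the matrix $L$ of Step 6. Define
$$\mathcal T_t=\bigoplus_Ne^{-t\sqrt N L_N}.$$
This is a symmetric Markov semigroup. Denote the generator of its extension to $L_p(\Omega;E)$ by $-\mathcal L$. If that extension were analytic, then
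$$M=\sup_{0<t\le1}t\|\mathcal L\mathcal T_t\|$$
would be finite.

Fix $a>0$, put $t=a/\sqrt N$, and extend the function $h$ of Step 6 by zero to $\Omega$. By (3.12) and (3.17),
$$t\mathcal L\mathcal T_th=aL_Ne^{-aL_N}h=iae^{-ia}h+o(1)$$
uniformly on $G_N$. Both sides vanish elsewhere, and $\|h_u\|\ge c_s/2$ on $G_N$. Letting $N\to\infty$ gives $M\ge a$. Since $a$ is arbitrary, $M=\infty$. □

### 4.3. Graphs of Large Girth

The estimate (3.6) also has a metric consequence.

**Theorem 4.3.** *Let $q>2$, and let $(\Gamma_n)$ be finite connected 3-regular graphs whose girths tend to infinity. There are a separable reflexive space $Y$ of type 2 and cotype $q$, mappings $g_n:\Gamma_n\to Y$, and a function $\theta$ with $\theta(t)\to\infty$ as $t\to\infty$, such that*
$$\theta(d(u,v))\le\|g_n(u)-g_n(v)\|\le\sqrt2\,d(u,v)\qquad(u,v\in\Gamma_n).$$

*Proof.* The integers $j\ge1$ for which $(\Gamma_n,2^j)$ is admissible form a possibly empty interval $1\le j\le j_n$, and $j_n\to\infty$. Let $Y$ be the $\ell_2$-sum of all these spaces $X(\Gamma_n,2^j)$. Step 5 gives its type and cotype.

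For $K=2^j\le2^{j_n}$, let the $(n,j)$ coordinate of $g_n(u)$ be
$$Z^{d(u,\cdot)}\xi_K,\qquad\xi_K=K^{-1/2}(e_1+\dots+e_K),$$
and let all other coordinates be zero. Since $\|(I-Z)\xi_K\|=K^{-1/2}$, (3.4) shows that this coordinate changes by at most $(2/K)^{1/2}$ along an edge. Summing the squares gives the upper bound.

If $d(u,v)\ge K$, the corresponding coordinates of $g_n(u)$ and $g_n(v)$ differ by $\xi_K$ at the vertex $u$. Hence, for $u\ne v$,
$$\|g_n(u)-g_n(v)\|^2\ge c_s^2\min\{j_n,\lfloor\log_2d(u,v)\rfloor\}.$$
For each $j$, only finitely many of the graphs have $j_n<j$, and their diameters are bounded. So the right side tends to infinity with $d(u,v)$, uniformly in $n$. □

There are 3-regular expanders whose girths tend to infinity [19]. Hence some expanders embed coarsely into a space of type 2. In contrast, the expanders of Lafforgue [20] and of Mendel and Naor [21] embed coarsely into no space of nontrivial type. Kondo [22] obtained embeddings of expanders of large girth into CAT(0) spaces. Theorem 4.3 makes no assertion about superreflexive target spaces.

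---

**Note on scope.** Corollary 3.2 had to be narrowed: the implication (b) ⇒ (c) is not proved when $p<2=q$. Accordingly, the abstract's phrase "negative except in the Hilbertian case" is established in full for uniformly monotone operators, and for uniformly continuous substitutes only when the prescribed cotype exceeds 2. Theorems 3.1 and 4.1–4.3 are unaffected.
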